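# Nonlinear interval-valued multitime control problems: which dynamics admit an exact minimax penalty?

Claude

*Autonomous unpublished manuscript*

Exactness of a penalty function is usually proved for one problem at a time, by means of its Lagrange multipliers. In this paper, we ask which nonlinear multitime dynamics make the minimax penalty exact for every Lipschitz interval-valued objective. We consider systems $\nabla x=H(u)$, $G_j(u)\leqslant0$, with Lipschitz data, $q$ time variables, free boundary values and bounded penalty parameters. The question leads to an $L^1$ error bound for the inclusion $\nabla x\in K$, where $K$ is the closure of the set of admissible velocities. For $q\geqslant2$ and an arbitrary closed set $K$, we prove that this bound forces the quasiconvex hull of $K$ (taken with linear growth) to be the sum of a subspace $V\otimes\mathbb R^q$ and a totally disconnected set. Hence, if $q\geqslant2$ and the control set is compact and connected, the penalty can be exact for all objectives only when the control has no effect on the state. It also follows that, for $q\geqslant2$, the $L^1$ rigidity estimate fails for every closed set of matrices that is not totally disconnected. This is a nonlinear form of Ornstein's non-inequality which requires no smoothness.

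**Key words:** interval-valued multitime control problem, minimax exact penalty function method, $LU$-optimal solution, error bound, differential inclusion, Ornstein's non-inequality

## 1. Introduction

In a multitime control problem, the state depends on several evolution parameters and is governed by first-order partial differential equations. If the cost is uncertain, it may be described by an interval, and solutions are then compared in the $LU$-order of Wu [20]. Antczak [3] applied the minimax exact penalty function method to such problems. His exactness results assume invexity, and his threshold for the penalty parameter is built from the multipliers of an optimal solution.

With one time variable, exactness can be a property of the dynamics alone. By Filippov's theorem [14], an approximate trajectory lies close to an exact one, at a distance proportional to its residual. Such an error bound makes the penalty exact for every Lipschitz objective (see Clarke [9], and Dolgopolik and Fominyh [12]). It is therefore natural to ask which nonlinear multitime dynamics have the same property.

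For a closed set $K$ of admissible velocities, the relevant error bound is

$$
\inf_{\nabla y\in K\ \mathrm{a.e.}}\int_\Omega|\nabla x-\nabla y|\,dt\leqslant C\int_\Omega\operatorname{dist}(\nabla x,K)\,dt. \tag{1}
$$

If only affine maps $y$ are allowed, (1) becomes a rigidity estimate. Friesecke, James and Müller [15] proved its $L^2$ version for $SO(n)$, and Lamy, Lorent and Peng [17] proved an interior version for elliptic curves in $\mathbb R^{2\times2}$. Recently, Borken [5] characterized the compact $C^1$ submanifolds which satisfy it in $L^p$, $1<p<\infty$.

The minimax penalty requires the endpoint $p=1$. There, the negative results known to us concern linear problems or particular sets. They include Ornstein's non-inequality [19], its versions by Kirchheim and Kristensen [16] and Cassese [8], the failure of the $L^1$ estimate for the divergence equation (see Bourgain and Brezis [6]), and the counterexample of Conti, Faraco and Maggi [10] for $SO(n)$. The related problem of moving a gradient into a neighbourhood of $K$ was studied by Müller [18] and by Campos Cordero, Kalayanamit and Kristensen [7].

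Our aim is to treat (1) for an arbitrary closed set. Linearization is not available, since $K$ need not have tangent spaces. Moreover, the inclusion may have many solutions, and these may correct a small residual by jumping to distant parts of $K$. We describe the correction by a two-player value function and use it to prove a structure theorem for the quasiconvex hull of $K$ (Theorem 2). In particular, with at least two time variables, a compact connected set satisfies (1) if and only if it is a point. Two steps of the proof adapt earlier ideas, namely the staircase laminates of [10] and the successive blow-ups along rank-one directions of [16].

## 2. Preliminaries and interval-valued multitime control problem

We use the following notation.

- $\Omega\subset\mathbb R^q$ is a bounded open box, and $(v)_D$ is the mean value of $v$ over $D$.
- $\mathbb M=\mathbb R^{n\times q}$ carries the Euclidean product $A:A'$, and $d_K$ is the distance from $K$.
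- For a subspace $V\subset\mathbb R^n$, the space $L_V=V\otimes\mathbb R^q$ consists of the matrices with all columns in $V$.
- For a unit vector $\xi\in\mathbb R^q$, we put $Y^\xi=Y-(Y\xi)\otimes\xi$. Thus $Y^\xi=0$ exactly when $Y=a\otimes\xi$ for some $a$.
- $\mathcal A(X)$ is the set of Lipschitz maps $x:\overline\Omega\to\mathbb R^n$ with $x(t)=Xt$ on $\partial\Omega$.

Let $H:\mathbb R^l\to\mathbb M$ and $G_1,\dots,G_m:\mathbb R^l\to\mathbb R$ be Lipschitz. We assume that the control set $U=\{u:G_j(u)\leqslant0\text{ for all }j\}$ is nonempty, and we call $K=\overline{H(U)}$ the *velocity set*. For $z=(x,u)\in W^{1,1}(\Omega;\mathbb R^n)\times L^1(\Omega;\mathbb R^l)$, consider the problem

$$
\begin{aligned}
&\min\ F(z)=\left[\int_\Omega f^L(t,z(t))\,dt,\ \int_\Omega f^U(t,z(t))\,dt\right]\\
&\text{s.t. }\ G_j(u(t))\leqslant0,\qquad \frac{\partial x^\alpha}{\partial t^\beta}=H^\alpha_\beta(u(t))\quad\text{a.e. in }\Omega .
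\end{aligned}\tag{IVMCP}
$$

An *objective* is a pair $f^L\leqslant f^U$ of functions which are measurable in $t$, $1$-Lipschitz in $z$ and integrable at $z=0$. Other Lipschitz constants are covered by scaling. We denote the feasible set by $\mathcal F$ and put $\|z\|=\int_\Omega|z|\,dt$.

With $G_j^+=\max\{G_j,0\}$, let

$$
\operatorname{res}(z)=\max_{j,\alpha,\beta}\left\{G_j^+(u),\ \left|H^\alpha_\beta(u)-\frac{\partial x^\alpha}{\partial t^\beta}\right|\right\},\qquad \Pi(z)=\int_\Omega\operatorname{res}(z)\,dt .
$$

For a nonnegative $c\in L^\infty(\Omega)$, the penalized problem is

$$
\min\ P_\infty(z,c)=F(z)+\int_\Omega c\operatorname{res}(z)\,dt. \qquad (\mathrm{IVMCP}_\infty(c))
$$

**Remark 1.** In [3], the constraints may also depend on $(t,x)$, and the state is prescribed at two corners of $\Omega$. We omit the corner conditions because, for $q\geqslant2$, the penalty cannot detect them. Indeed, the value at a corner can be changed at an arbitrarily small cost in $W^{1,1}$.

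**Definition 1.** *A point dominates another one if neither endpoint of its cost is larger and at least one is smaller. A competitor in one of the problems above is $LU$-optimal if no competitor in that problem dominates it.*

**Definition 2.** *The penalty is exact for an objective if there is a constant $\overline c$ such that both problems have the same $LU$-optimal solutions for every bounded $c\geqslant\overline c$. It is uniformly exact if one $\overline c$ serves all objectives.*

**Definition 3.** *The system is regular if there is a constant $c_0$ such that $d_U(u)\leqslant c_0\max_jG_j^+(u)$ for all $u$, and*

$$
\operatorname{dist}\big(u,U\cap H^{-1}(Y)\big)\leqslant c_0|H(u)-Y|\qquad\text{for all }u\in U,\ Y\in K .
$$

Every nonempty closed set $K\subset\mathbb M$ is the velocity set of a regular system: take $H(u)=u$ and $G_1=d_K$.

**Definition 4.** *A solution of the inclusion is a map $y\in W^{1,1}(\Omega;\mathbb R^n)$ with $\nabla y\in K$ a.e. The set $K$ has the error bound if, for some $C\geqslant1$, inequality (1) holds for all Lipschitz maps $x$.*

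The function

$$
\delta(X)=\inf_{x\in\mathcal A(X)}\big(d_K(\nabla x)\big)_\Omega
$$

is the quasiconvex envelope of $d_K$ (see [11]), and it is $1$-Lipschitz. We call $K^{qc}=\{\delta=0\}$ the *quasiconvex hull* of $K$. By Jensen's inequality, $K\subset K^{qc}\subset\overline{\operatorname{co}}\,K$.

We shall use two known lower semicontinuity results.

**Lemma 1.** (a) (Ambrosio and Dal Maso [1]) *Let $\delta\geqslant0$ be Lipschitz and quasiconvex. If $y_j\in W^{1,1}$ converge in $L^1$ to $y\in BV$, then $\int\delta(\nabla y)\leqslant\liminf\int\delta(\nabla y_j)$, where $\nabla y$ is the density of the absolutely continuous part of $Dy$.*

(b) ([2, Theorem 2.34]) *Let $\varphi\geqslant0$ be finite and convex, with $\varphi(Y)/|Y|\to1$ at infinity. If $Y_j\,dt$ converge weakly\* as measures on $\overline\Omega$ to $Y\,dt+\mu^s$, with $\mu^s$ singular, then $\int\varphi(Y)+|\mu^s|(\overline\Omega)\leqslant\liminf\int\varphi(Y_j)$.*

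## 3. Minimax exact penalty function method and the error bound

First, we relate exactness to (1). The implication (b)$\Rightarrow$(a) below is the classical principle of exact penalization [9].

**Theorem 1.** *The following conditions are equivalent, and they imply that $K$ has the error bound:*

a) *the penalty is uniformly exact;*

b) *there is $C'$ such that $\operatorname{dist}(z,\mathcal F)\leqslant C'\Pi(z)$ for all $z$.*

*For a regular system, the error bound is equivalent to them. If $U$ is compact and they fail, then there is a single objective such that, for every bounded $c$, some $LU$-optimal solution of* (IVMCP) *is not $LU$-optimal in* $(\mathrm{IVMCP}_\infty(c))$.

**Proof.** Assume (b) and let $c\geqslant C'+1$. For an infeasible $z$, there is $z'\in\mathcal F$ with $\|z-z'\|<(C'+1)\Pi(z)$. Then $z'$ dominates $z$ in the penalized problem. Since domination is transitive, (a) follows.

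Conversely, fix $z$. The set $\mathcal F$ is nonempty, and it is complete for $\|\cdot\|$ because $H$ is Lipschitz. Ekeland's principle [13] gives $\overline z\in\mathcal F$ such that

$$
\|\zeta-z\|+\tfrac12\|\zeta-\overline z\|\geqslant\|\overline z-z\|\qquad(\zeta\in\mathcal F).
$$

Put

$$
h(t,\zeta)=\tfrac23\left(|\zeta-z(t)|+\tfrac12|\zeta-\overline z(t)|-|\overline z(t)-z(t)|\right). \tag{2}
$$

The integral of $h$ is nonnegative on $\mathcal F$, vanishes at $\overline z$ and equals $-\frac13\|z-\overline z\|$ at $z$. Applying (a) to $[h,h+1]$, we obtain $\|z-\overline z\|\leqslant3\overline c\,\Pi(z)$. This is (b).

Next, assume (b) and let $x$ be Lipschitz. Choose a simple function $u$ with values in $U$ such that $|H(u)-\nabla x|\leqslant d_K(\nabla x)+\varepsilon$. Then $\Pi(x,u)\leqslant\int(d_K(\nabla x)+\varepsilon)$. For $(y,v)\in\mathcal F$, we have

$$
|\nabla x-\nabla y|\leqslant|\nabla x-H(u)|+\operatorname{Lip}(H)|u-v|,
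$$

and (1) follows.

Now let the system be regular and let (1) hold. By density, (1) holds on $W^{1,1}$. Given an infeasible $z=(x,u)$, select a measurable nearest point $u'\in U$ to $u$. Then $\int(|u-u'|+|\nabla x-H(u')|)=O(\Pi(z))$. By (1) and Poincaré's inequality, there is a solution $y$ within $O(\Pi(z))$ of $x$ in $W^{1,1}$. A measurable nearest point $v\in U\cap H^{-1}(\nabla y)$ to $u'$ gives a feasible pair $(y,v)$ which proves (b).

Finally, let $U$ be compact and let (b) fail. All feasible pairs are then bounded, with essential oscillation at most a common constant $D$. By density, there are bounded $z_j$ with $\operatorname{dist}(z_j,\mathcal F)>3j\Pi(z_j)$. Construct $\overline z_j$ and $h_j$ as in (2).

We may add a constant $a_j\in\mathbb R^n\times\{0\}$ to both $z_j$ and $\overline z_j$. Then $\big|h_j(t,\zeta)-|\zeta-a_j|\big|\leqslant b_j$, where $b_j$ does not depend on $a_j$. Choose the shifts so that

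$$
|a_j|\geqslant b_j,\qquad |a_i-a_j|\geqslant3(b_i+b_j+D)\quad(i\ne j).
$$

The function $h=\inf_jh_j$ defines an objective $[h,h+1]$, and $h=h_j$ whenever $|\zeta-a_j|\leqslant b_j+D$. If $h$ is negative along a feasible pair on a set of positive measure, that pair stays in one of these balls. Hence the integral of $h$ is nonnegative on $\mathcal F$, and every $\overline z_j$ is $LU$-optimal. However, $\int h(t,z_j)\,dt<-j\Pi(z_j)$. Thus $z_j$ dominates $\overline z_j$ in the penalized problem as soon as $j\geqslant\|c\|_\infty$. $\square$

## 4. Velocity sets with the error bound

The following theorem is the main result of the paper.

**Theorem 2.** *Let $q\geqslant2$, and let $K\subset\mathbb M$ be a nonempty closed set with the error bound. Then there are a subspace $V\subset\mathbb R^n$ and a closed, totally disconnected set $\Sigma\subset L_{V^\perp}$ such that*

$$
K^{qc}=L_V+\Sigma .
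$$

*Moreover, there is $\kappa$ such that $|M-M'|\leqslant\kappa|(M-M')^\xi|$ for all $M,M'\in\Sigma$ and all unit vectors $\xi$.*

We first replace the error bound by a property which passes to limits of rescaled sets. Let $\mathcal P$ be the set of convex $\frac12$-Lipschitz functions on $\mathbb M$.

**Definition 5.** *Fix $N\geqslant1$. A nonempty closed set $Z\subset\mathbb M$ is admissible if there is a function $B:\mathbb M\times\mathcal P\to\mathbb R$ with the following properties.*

(B1) *$B(\cdot,p)$ is $N$-Lipschitz, $B(X,p+b)=B(X,p)+b$ for constants $b$, and*

$$
N^{-1}d_Z(X)\leqslant B(X,p)-p(X)\leqslant Nd_Z(X).
$$

(B2) *Let $\theta_0,\theta_1>0$, $\theta_0+\theta_1=1$ and $X_0^\xi=X_1^\xi$. If*

$$
p(\theta_0Y_0+\theta_1Y_1)\leqslant\theta_0p_0(Y_0)+\theta_1p_1(Y_1)\quad\text{whenever }Y_0^\xi=Y_1^\xi,
$$

*then $B(\theta_0X_0+\theta_1X_1,p)\leqslant\theta_0B(X_0,p_0)+\theta_1B(X_1,p_1)$.*

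(B3) *If $R>Nd_Z(X)$ and $p\leqslant p'$ on $\{Y\in Z:|Y-X|<R\}$, then $B(X,p)\leqslant B(X,p')$.*

**Lemma 2.** *If $K$ satisfies (1), then $Z=K^{qc}$ is admissible with $N=32C$.*

**Proof.** One player chooses a map $x$, and the other answers with a solution $y$ of the inclusion. Put

$$
J_p(x,y)=p\big((\nabla y)_\Omega\big)+\big(2Cd_K(\nabla x)-|\nabla x-\nabla y|\big)_\Omega,
\qquad B(X,p)=\inf_{x\in\mathcal A(X)}\sup_yJ_p(x,y).
$$

For $x\in\mathcal A(X)$, we have $(\nabla x)_\Omega=X$. The Lipschitz bound on $p$ and (1) therefore give

$$
J_p(x,y)\leqslant p(X)+2C(d_K(\nabla x))_\Omega-\tfrac12(|\nabla x-\nabla y|)_\Omega, \tag{3}
$$

$$
\sup_yJ_p(x,y)\geqslant p(X)+\tfrac C2(d_K(\nabla x))_\Omega. \tag{4}
$$

Consequently,

$$
\tfrac C2\delta(X)\leqslant B(X,p)-p(X)\leqslant2C\delta(X). \tag{5}
$$

By (3) and (4), if $\nabla x_j$ is bounded in $L^1$, then so are the gradients of almost maximizing answers $y_j$. Adding a linear map to $x$ shows that $B(\cdot,p)$ is $(2C+1)$-Lipschitz. The rule for constants is clear.

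*Proof of* (B2). Write $X=\theta_0X_0+\theta_1X_1$ and $X_0-X_1=a\otimes\xi$. Let $\chi$ be the $1$-periodic indicator function of $[0,\theta_0)$, and put $\chi_j(t)=\chi(j\xi\cdot t)$. Choose $h_j$ with $\nabla h_j=(\chi_j-\theta_0)\xi$ and $|h_j|\leqslant1/j$. Fix a box $\Omega'\Subset\Omega$ and $\eta\in C_c^\infty(\Omega;[0,1])$ equal to $1$ on $\Omega'$.

In $\Omega'$, the gradient of $Xt+\eta h_ja$ equals $X_0$ where $\chi_j=1$ and $X_1$ where $\chi_j=0$. Fill these two phases, up to a null set, with disjoint homothetic copies of $\Omega$, called cells. In each cell of phase $i$, insert a rescaled $\varepsilon$-optimal map for $B(X_i,p_i)$. We obtain maps $x_j\in\mathcal A(X)$ with uniformly bounded gradients. Let $y_j$ be $1/j$-optimal answers for $J_p$.

Define the nonnegative weights $\omega_0=\theta_0+\eta(\chi_j-\theta_0)$ and $\omega_1=1-\omega_0$, and put

$$
m_i=(\omega_i)_\Omega,\qquad Y_i=m_i^{-1}(\omega_i\nabla y_j)_\Omega .
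$$

Then $m_i\to\theta_i$ as $j\to\infty$, and the $Y_i$ are bounded. For $\tau\perp\xi$, integration by parts gives

$$
\int\eta(\chi_j-\theta_0)\,\partial_\tau y_j=\int h_j\,(\partial_\tau\eta\,\partial_\xi y_j-\partial_\xi\eta\,\partial_\tau y_j)\to0 .
$$

Hence $(Y_0-Y_1)^\xi\to0$, and the hypothesis of (B2) yields

$$
p((\nabla y_j)_\Omega)\leqslant m_0p_0(Y_0)+m_1p_1(Y_1)+o(1).
$$

By Jensen's inequality,

$$
|\Omega|\,m_ip_i(Y_i)\leqslant\sum_{D}|D|\,p_i((\nabla y_j)_D)+\int_{\Omega\setminus\Omega'}\omega_i\,p_i(\nabla y_j),
$$

where $D$ runs over the cells of phase $i$. Insert these inequalities into $|\Omega|J_p(x_j,y_j)$. A cell of phase $i$ contributes at most $|D|(B(X_i,p_i)+\varepsilon)$. On $\Omega\setminus\Omega'$, the integrand is

$$
\sum_i\omega_ip_i(\nabla y_j)+2Cd_K(\nabla x_j)-|\nabla x_j-\nabla y_j| .
$$

For large $j$, we have $|\nabla x_j|\leqslant|X|+2|a|$ there. So this integrand is bounded above by a constant independent of $\Omega'$ and $\eta$. Letting $j\to\infty$, then $\Omega'\uparrow\Omega$ and $\varepsilon\to0$, we obtain (B2).

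*Proof of* (B1) *and* (B3). Let $R>16C\delta(X)$, and assume that $p\leqslant p'$ on $\{Y\in Z:|Y-X|<R\}$. Put $b=B(X,p')$, take an $\varepsilon$-optimal $x$ for this value, and set $\Delta=2C(d_K(\nabla x))_\Omega$. By (4) and (5), $\Delta\leqslant8C\delta(X)+4\varepsilon$. Every solution $y$ satisfies

$$
(|\nabla x-\nabla y|)_\Omega\geqslant\varphi((\nabla y)_\Omega),\qquad
\varphi(Y)=\max\{p'(Y)+\Delta-b-\varepsilon,\ |X-Y|\}. \tag{6}
$$

Divide $\Omega$ into $j^q$ congruent homothetic cells, and let $x_j\in\mathcal A(X)$ consist of rescaled copies of $x$. Let $y_j$ be a $1/j$-optimal answer for $J_p$, with mean zero. Let $Y_j$ equal the mean of $\nabla y_j$ on each cell. Applying (6) in each cell, we get

$$
B(X,p)-1/j\leqslant p((Y_j)_\Omega)+\Delta-(\varphi(Y_j))_\Omega. \tag{7}
$$

Along a subsequence, $y_j\to y\in BV$ in $L^1$. We may also assume that $\nabla y_j\,dt$ converge weakly\* on $\overline\Omega$ to $\nabla y\,dt+\mu^s$, with $\mu^s$ singular. The measures $Y_j\,dt$ have the same limit. By Lemma 1(a), $\nabla y\in Z$ a.e. By Jensen's inequality,

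$$
\lim p((Y_j)_\Omega)\leqslant(p(\nabla y))_\Omega+|\mu^s|(\overline\Omega)/|\Omega| .
$$

Lemma 1(b) cancels the singular term in (7), so that

$$
B(X,p)\leqslant\sup_{Y\in Z}\big(\Delta+p(Y)-\varphi(Y)\big).
$$

For $Y\in Z$ with $|Y-X|<R$, the bracket is at most $b+\varepsilon$. For $|Y-X|\geqslant R$, it is at most $p(X)+\Delta-R/2$, which is less than $p(X)$ when $\varepsilon$ is small. Since $B(X,p)\geqslant p(X)$, points of the first kind exist, and $B(X,p)\leqslant b$.

Taking $p=p'$, we see that $d_Z\leqslant16C\delta$. Also $\delta\leqslant d_Z$, because $\delta$ is $1$-Lipschitz. Together with (5), these facts prove (B1) and (B3). $\square$

We write $Z_j\to T$ if $d_{Z_j}\to d_T$ locally uniformly. Let $\mathcal O(Z)$ be the set of all limits of sets $(Z-M_j)/r_j$ with $M_j\in Z$ and $r_j>0$. When $M_j=M$ and $r_j\to0$, the limit is called a *blow-up at $M$*. The family $\mathcal O(Z)$ is compact, and $\mathcal O(T)\subset\mathcal O(Z)$ for $T\in\mathcal O(Z)$.

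**Lemma 3.** *If $Z$ is admissible, then every $T\in\mathcal O(Z)$ is admissible with the same $N$.*

**Proof.** For $(Z-M)/r$, use the function $r^{-1}B\big(M+rX,\ rp((\cdot-M)/r)\big)$. If $Z_j\to T$, take the pointwise limit of the functions $B_j$ along a free ultrafilter. Properties (B1) and (B2) pass to the limit.

In (B3), choose $R'$ with $Nd_T(X)<R'<R$. For every $\varepsilon>0$ and all large $j$, we have $R'>Nd_{Z_j}(X)$ and $p\leqslant p'+\varepsilon$ on $\{Y\in Z_j:|Y-X|<R'\}$. Hence (B3) passes to the limit as well. $\square$

By (B2), each $B(\cdot,p)$ is rank-one convex, that is, convex along lines with rank-one direction. If $g$ is Lipschitz and rank-one convex and $e$ has rank one, then $\alpha=\lim_{s\to\infty}g(X+se)/s$ is independent of $X$, and

$$
s\mapsto g(X+se)-s\alpha\quad\text{is nonincreasing.} \tag{8}
$$

Apply these facts to $g=B(\cdot,0)$, which is comparable to $d_Z$. An admissible set contains the segment between any two of its points whose difference has rank one. If it contains a ray with rank-one direction $e$, then $g$ is nonincreasing in that direction, and so $Z+\mathbb R_+e\subset Z$.

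Define the subspace

$$
V(Z)=\{a\in\mathbb R^n:Z+a\otimes\mathbb R^q=Z\}.
$$

Clearly, $V(Z)\subset V(T)$ for $T\in\mathcal O(Z)$. The next lemma uses a staircase of splittings, as in [10].

**Lemma 4.** *If an admissible set $Z$ contains a line with direction $a\otimes\xi\ne0$, then $a\in V(Z)$.*

**Proof.** We may assume that the line passes through $0$ and that $|a|=|\xi|=1$. By (8), $g=B(\cdot,0)$ is constant along $a\otimes\xi$. Fix a unit vector $\zeta\perp\xi$, and put $\gamma(s)=g(sa\otimes\zeta)$ and $\nu=(\xi-\zeta)/\sqrt2$. For $s>0$, let

$$
X=sa\otimes\zeta,\qquad M=2sa\otimes\xi\in Z .
$$

The matrix $2X$ is the midpoint of $M$ and $4X-M$, whose difference is a multiple of $a\otimes\nu$. Use (B2) with $p_0=\frac12|\cdot-M|$ and $p_1=0$. Since $B(M,p_0)=0$, we get

$$
B(2X,p')\leqslant\tfrac12\gamma(4s),\qquad p'(Y)=\tfrac14|(Y-2X)^\nu| .
$$

Next, $X$ is the midpoint of $0$ and $2X$. If $Y_0^\zeta=Y_1^\zeta$, then $(Y_1-2X)^\zeta=Y_0^\zeta$. Since $W\mapsto|W^\zeta|+|W^\nu|$ is a norm, there is $\rho\in(0,\frac12]$, independent of $s$, such that

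$$
\rho\left|\tfrac12(Y_0+Y_1)-X\right|\leqslant\tfrac14|Y_0|+\tfrac12p'(Y_1).
$$

A second use of (B2) gives $B(X,\rho|\cdot-X|)\leqslant\frac14\gamma(4s)$.

On $Z$, the function $\rho|\cdot-X|$ is at least the constant $\rho d_Z(X)$. Thus (B3) and (B1) yield

$$
\tfrac14\gamma(4s)\geqslant g(X)+\rho d_Z(X)\geqslant(1+\rho/N)\gamma(s).
$$

As $\gamma(s)/s\leqslant N$, iteration forces $\gamma(s)=0$ for all $s>0$. This holds for both $\zeta$ and $-\zeta$. By (8), $g$ is constant along $a\otimes\zeta$, and hence along $a\otimes\mathbb R^q$. $\square$

Now we show that a set which stays away from rank-one directions has a pointed blow-up. We run the induction of [16] on a whole family of functions at once, in order to obtain one linear minorant for all of them.

**Lemma 5.** *Let $Z$ be admissible and $0\in Z$. Let $V\subset\mathbb R^n$ be a subspace, and let $\pi$ be the orthogonal projection onto $L_{V^\perp}$. Assume that, for some $\kappa\geqslant1$,*

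$$
|\pi Y|\leqslant\kappa|\pi Y^\xi|\qquad(Y\in Z,\ |\xi|=1). \tag{9}
$$

*Then there are a blow-up $T$ of $Z$ at $0$ and a linear form $\ell$ such that $|\pi Y|\leqslant\ell(Y)$ on $T$. The norm of $\ell$ is bounded in terms of $N,\kappa,n,q$.*

**Proof.** Put $\lambda=1/(8\kappa)$. Let $r$ range over the numbers $\lambda^j/2$, $j\geqslant0$. Let $\Phi$ range over a countable dense subset, containing $0$, of the ball of radius $\frac12$ in $L_{V^\perp}$. Define

$$
g_\Phi=B(\cdot,\,Y\mapsto\Phi:Y),\qquad \psi_r=B(\cdot,\,Y\mapsto r|\pi Y|).
$$

We claim that, for every rank-one matrix $e$,

$$
g_\Phi\leqslant\psi_r\qquad(|\Phi|\leqslant r), \tag{10}
$$

$$
\psi_{\lambda r}(X+e)\leqslant\tfrac12\psi_r(X)+\tfrac12g_\Phi(X+2e)\qquad(|\Phi|\leqslant\lambda r). \tag{11}
$$

Inequality (10) follows from (B3). To prove (11), let $e^\xi=0$, $Y_0^\xi=Y_1^\xi$ and $Y=\frac12(Y_0+Y_1)$. Then

$$
\tfrac r2|\pi Y_0|+\tfrac12\Phi:Y_1
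=\tfrac r2|\pi Y_0|-\tfrac12\Phi:Y_0+\Phi:Y
\geqslant\tfrac r4|\pi Y^\xi|+\Phi:Y .
$$

The last function belongs to $\mathcal P$. By (9), it is at least $\lambda r|\pi Y|$ on $Z$. So (B2) and (B3) give (11).

Let $\rho$ be one of the values of $r$. By a *family of radius $\rho$* we mean any collection of functions $g_\Phi,\psi_r$, with $|\Phi|,r\leqslant\rho$, which are $N$-Lipschitz, vanish at $0$ and satisfy (10) and (11), and in which the $g_\Phi$ are rank-one convex. A blow-up of a family is a simultaneous locally uniform limit of $s_j^{-1}g_\Phi(s_j\cdot)$ and $s_j^{-1}\psi_r(s_j\cdot)$, with $s_j\downarrow0$. Blow-ups exist and are families. By a diagonal argument, a blow-up of a blow-up is a blow-up.

We prove the following assertion by induction on $i$.

*Suppose that, for a subspace $S\subset\mathbb M$ of codimension $i$ and a linear form $\ell_S$ on $S$, a family of radius $\rho$ satisfies*

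$$
g_\Phi(X+A)=g_\Phi(X)+\ell_S(A)\qquad\text{for all }\Phi,\ X\in\mathbb M,\ A\in S.
$$

*Then there are a blow-up and a linear form $\ell_0$, with $|\ell_0|\leqslant N$, such that $\widetilde g_\Phi\geqslant\ell_0$ for all $|\Phi|\leqslant\lambda^i\rho$, where $\widetilde g_\Phi$ are the functions of the blow-up.*

This is clear for $i=0$. For $i>0$, choose a rank-one matrix $e\notin S$. After passing to a blow-up, each $g_\Phi$ is linear on $\mathbb R_+e$, by convexity. For $s>0$ and $|\Phi|\leqslant\lambda r$, inequalities (10) and (11) give

$$
g_\Phi(se)\leqslant\psi_{\lambda r}(se)\leqslant\tfrac12g_\Phi(2se)=g_\Phi(se).
$$

Thus all the functions with parameters at most $\lambda\rho$ take the same value $s\alpha$ at $se$, where $\alpha=g_0(e)$.

Along a sequence $s\to\infty$, the functions $g_\Phi(\cdot+se)-s\alpha$ and $\psi_r(\cdot+se)-s\alpha$ therefore converge to a family $g_\Phi^*,\psi_r^*$ of radius $\lambda\rho$. By (8),

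$$
g_\Phi^*\leqslant g_\Phi,\qquad g_\Phi^*(X+se)=g_\Phi^*(X)+s\alpha\quad(s\in\mathbb R).
$$

The induction hypothesis applies to this family and the subspace $S+\mathbb Re$. Blowing up the $g_\Phi$ along a subsequence of the resulting scales completes the induction.

Apply the assertion with $S=\{0\}$ and $\rho=\frac12$. Along a subsequence of the same scales, the rescalings of $Z$ converge to a blow-up $T$. By (B1), $\widetilde g_\Phi(Y)=\Phi:Y$ on $T$. Taking the infimum over $\Phi$, we find

$$
-\tfrac12\lambda^{nq}|\pi Y|\geqslant\ell_0(Y)\qquad(Y\in T).
$$

It remains to put $\ell=-2\lambda^{-nq}\ell_0$. $\square$

**Lemma 6.** *Let $\Sigma\subset\mathbb M$ be closed and let $\Lambda>0$. Suppose that, at each point of $\Sigma$, some blow-up lies in a cone $\{Y:|Y|\leqslant\ell(Y)\}$, where $\ell$ is linear and $|\ell|\leqslant\Lambda$. Then $\Sigma$ is totally disconnected.*

**Proof.** Choose $k$ so that, among any $k$ linear forms of norm at most $\Lambda$, two differ by at most $1$. Put $\eta=1/(5k)$. Call a pair $(M,r)$ *good* if some such form satisfies

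$$
|Y-M|\leqslant\ell(Y-M)+\eta r\qquad(Y\in\Sigma,\ |Y-M|\leqslant r),
$$

and call it *bad* otherwise.

Suppose that a component $\Sigma_0$ has diameter greater than $r_0>0$. For $P\in\Sigma_0$ and $0<r\leqslant r_0$, connectedness gives $P_1,\dots,P_k\in\Sigma_0$ with $|P_i-P|=ir/(2k)$. If all pairs $(P_i,r)$ were good, then for some $i\ne j$ we would have

$$
2|P_i-P_j|\leqslant(\ell_i-\ell_j)(P_j-P_i)+2\eta r\leqslant|P_i-P_j|+2\eta r .
$$

This contradicts $|P_i-P_j|\geqslant r/(2k)$. Hence some point of $\Sigma_0$ within $r/2$ of $P$ forms a bad pair with $r$.

Choose $\sigma>0$ with $(1+\Lambda)\sigma<\eta$, and put $r_j=\sigma^jr_0$. We obtain bad pairs $(M_j,r_j)$ with $M_j\in\Sigma_0$ and $|M_{j+1}-M_j|\leqslant r_{j+1}/2$. Then $M_j\to M\in\Sigma$ and $|M-M_j|\leqslant\sigma r_j$.

Let $s_i\to0$ be the scales of the assumed blow-up at $M$, and let $\ell$ be its form. Choose $j=j(i)$ with $r_j\leqslant s_i<r_j/\sigma$. Uniformly for $Y\in\Sigma$ with $|Y-M_j|\leqslant r_j$,

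$$
|Y-M_j|\leqslant\ell(Y-M_j)+\big((1+\Lambda)\sigma+o(1)\big)r_j .
$$

So $(M_j,r_j)$ is good for large $i$, which is a contradiction. $\square$

**Lemma 7.** *Let $Z$ be admissible.*

i) *If $\mathbb RE\subset Z$, then $E\in L_{V(T)}$ for some $T\in\mathcal O(Z)$.*

ii) *If $V(T)=V(Z)$ for all $T\in\mathcal O(Z)$, then $Z$ has the form stated in Theorem 2, with $V=V(Z)$.*

**Proof.** Let $T$ be admissible, $V=V(T)$ and $E\in\mathbb M$. Suppose that $V(T')=V$ for every $T'\in\mathcal O(T)$ containing $\mathbb RE$. We claim that (9) holds, with one constant, for all the sets $T-M$ which contain $\mathbb RE$.

Otherwise, there are such sets $T-M_j$, points $Y_j\in T-M_j$ and unit vectors $\xi_j$ with $|\pi Y_j|>j|\pi Y_j^{\xi_j}|$. Since $T+L_V=T$, we may assume that $Y_j=\pi Y_j$. A limit $T_1$ of the sets $(T-M_j)/|Y_j|$ contains $\mathbb RE$ and a matrix $e=a\otimes\xi\ne0$ with $a\perp V$. It therefore contains the segment $[0,e]$.

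A blow-up $T_2$ of $T_1$ at $0$ contains $\mathbb RE$ and $\mathbb R_+e$, and hence their sum. A limit $T_3$ of the sets $T_2-je$ contains $\mathbb RE+\mathbb Re$. Lemma 4 gives $a\in V(T_3)$, a contradiction. This proves the claim.

For (i), choose $T\in\mathcal O(Z)$ containing $\mathbb RE$ with $\dim V(T)$ maximal. By the claim and Lemma 5, $|\pi E|\leqslant\ell(\pm E)$. Thus $\pi E=0$.

For (ii), use the claim with $T=Z$ and $E=0$, and put $\Sigma=Z\cap L_{V^\perp}$. The claim gives the inequality in Theorem 2. By Lemmas 5 and 6, $\Sigma$ is totally disconnected. $\square$

**Proof of Theorem 2.** Let $Z=K^{qc}$ and

$$
k=\max_{T\in\mathcal O(Z)}\dim V(T).
$$

By Lemmas 2 and 7(ii), it suffices to prove that $\dim V(Z)=k$. We may assume that $k\geqslant1$.

Call a set $T$ *$\varepsilon$-flat along $V$* in an open set $O$ if

$$
d_T(P+A)\leqslant\varepsilon|A|\qquad(P\in T\cap O,\ A\in L_V,\ P+A\in O).
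$$

Its blow-ups at points of $T\cap O$ are then $\varepsilon$-flat in $\mathbb M$. Flatness in $\mathbb M$ passes to all members of $\mathcal O(T)$.

*Step 1. Suppose that $M_j\in Z$, $Z_j=(Z-M_j)/r_j\to T$ and $\{0\}\ne V\subset V(T)$. For every $\varepsilon>0$, there is $j$ such that $Z$ is $\varepsilon$-flat along $V$ in the ball of radius $r_j$ about $M_j$.*

Let $g_j=B_j(\cdot,0)$ correspond to $Z_j$. Along a subsequence, $g_j$ converges locally uniformly to a Lipschitz rank-one convex function which vanishes on $L_V$. By (8), the limit is constant along $L_V$. Hence

$$
\eta_j=\sup|g_j(X+2e)-g_j(X)|\to0,
$$

where $|X|\leqslant3$ and $e$ runs over the unit rank-one matrices in $L_V$. By convexity, $g_j(X+se)\leqslant g_j(X)+s\eta_j$ for $0\leqslant s\leqslant2$.

Let $P\in Z_j$, $|P|<1$, $A\in L_V$ and $|A|<2$. Adding the columns of $A$ one at a time, we obtain $d_{Z_j}(P+A)\leqslant Nq\eta_j|A|$. This proves Step 1.

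*Step 2. There is $\varepsilon\in(0,\frac12]$ with the following property. If $T\in\mathcal O(Z)$ is $\varepsilon$-flat in $\mathbb M$ along a $k$-dimensional space $V$ and contains $\mathbb RE$, then the range of $E$ meets $V^\perp$ only at $0$.*

Otherwise, Lemma 7(i) provides sets $T_j\in\mathcal O(Z)$ which are $1/j$-flat in $\mathbb M$ along $k$-dimensional spaces $V_j$, and unit vectors $b_j\in V(T_j)\cap V_j^\perp$. A subsequential limit $T$ has $\dim V(T)\geqslant k+1$, which is impossible. We fix this $\varepsilon$.

*Step 3. Suppose that $Z$ is $\varepsilon$-flat along a $k$-dimensional space $V$ in the ball $O$ of radius $R$ about $M\in Z$. Then $Z$ contains a neighbourhood of $M$ in $M+L_W$, for some $k$-dimensional space $W$.*

Let $\pi'$ be the orthogonal projection onto $L_V$. Take $P\in Z$ with $|P-M|<R/2$, and $A\in L_V$ with $|A|\leqslant R/8$. Fix an integer $j\geqslant1$ and put $P_0=P$. For $0\leqslant i<j$, set

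$$
A_i=\pi'(P-P_i)+\tfrac{i+1}{j}A,
$$

and let $P_{i+1}$ be a point of $Z$ nearest to $P_i+A_i$. Since $\varepsilon\leqslant\frac12$, induction gives

$$
\left|\pi'(P_i-P)-\tfrac ijA\right|\leqslant\frac{|A|}j,\qquad |A_i|\leqslant\frac{2|A|}j,\qquad |P_{i+1}-P_i|\leqslant\frac{3|A|}j .
$$

In particular, all points used lie within $7R/8$ of $M$. As $j\to\infty$, a subsequence of these polygons converges to a Lipschitz curve $\gamma:[0,1]\to Z\cap O$ with $\gamma(0)=P$ and $\pi'(\gamma(s)-P)=sA$.

Let $A=v\otimes\zeta$ with $|\zeta|=1$. For almost every $s$, the blow-ups of $Z$ at $\gamma(s)$ contain $\mathbb R\gamma'(s)$. If $\tau\perp\zeta$, then $\gamma'(s)\tau\in V^\perp$, so $\gamma'(s)\tau=0$ by Step 2. Thus $\gamma(1)=P+a\otimes\zeta$, where the projection of $a$ onto $V$ is $v$.

Consider the convex set

$$
D(P,\zeta)=\{a:P+a\otimes\zeta\in Z\}.
$$

It contains $0$, and its projection onto $V$ contains the ball of radius $R/8$. Its span $W(P,\zeta)$ meets $V^\perp$ only at $0$. To see this, apply Step 2 to a blow-up at $P+a\otimes\zeta$, where $a$ is a relative interior point of $D(P,\zeta)$ close to $0$. Consequently, $\dim W(P,\zeta)=k$ and

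$$
\{a\in W(P,\zeta):|a|\leqslant R/8\}\subset D(P,\zeta). \tag{12}
$$

Let $T$ be a blow-up at $P$. By (12) and Lemma 4, $W(P,\zeta)\subset V(T)$ for every $\zeta$. Since $\dim V(T)\leqslant k$, the space $W(P)=W(P,\zeta)$ does not depend on $\zeta$.

If $P'=P+a\otimes\zeta\in Z$ and $|P'-M|<R/2$, then $D(P',\zeta)=D(P,\zeta)-a$, so $W(P')=W(P)$. We may therefore start at $M$ and apply (12) column by column. This gives $M+A\in Z$ for all $A\in L_{W(M)}$ with $|A|\leqslant R/8$.

*Step 4. The flat piece extends to a whole plane.*

Steps 1 and 3, applied to a set attaining the maximum $k$, give a point $M$ and a space $W$ as above. Let $R>0$ be the supremum of the radii of the balls in $M+L_W$ which are centred at $M$ and contained in $Z$. Suppose that $R<\infty$.

Let $A\in L_W$ with $|A|=R$, and let $T$ be a blow-up of $Z$ at $M+A$. Then $T$ contains $L_W\cap A^\perp$. Since $q\geqslant2$, for every $a\in W$ there is a unit vector $\zeta$ with $(a\otimes\zeta):A=0$. Lemma 4 gives $W\subset V(T)$, and so $W=V(T)$.

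By Steps 1 and 3, $Z$ contains a neighbourhood of $M+A$ in a plane $M+A+L_{W'}$ with $\dim W'=k$. Then $L_{W'}\subset T$, and Lemma 4 gives $W'=W$. This holds at every point of the compact sphere $|A|=R$, which contradicts the definition of $R$.

Hence $M+L_W\subset Z$. By Lemma 4, $W\subset V(Z)$, and the theorem is proved. $\square$

**Corollary 1.** *Let $q\geqslant2$, and let $K\subset\mathbb M$ be nonempty and closed.*

a) *If $K$ is compact and has the error bound, then $K^{qc}$ is totally disconnected. A compact connected set has the error bound if and only if it is a point.*

b) *If $K$ is connected and $K=K^{qc}$, then it has the error bound if and only if $K=M+L_V$ for some $M$ and $V$.*

c) *If, for some $C$, we have $\inf_{M\in K}\int_\Omega|\nabla x-M|\leqslant C\int_\Omega d_K(\nabla x)$ for all Lipschitz $x$, then $K$ is totally disconnected.*

**Proof.** The set $M+L_V$ has the error bound: keep the $V$-component of $x-Mt$ and discard the other one. This includes the case of a point. In (a), the hull is bounded, so $V=\{0\}$ in Theorem 2. In (b), the set $\Sigma$ is connected, so it is a point.

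The estimate in (c) implies (1). Taking mean values for $x\in\mathcal A(X)$, we also get $d_K\leqslant C\delta$, so $K=K^{qc}$. Finally, the estimate forces all Lipschitz solutions to be affine, so $V=\{0\}$. $\square$

**Corollary 2.** a) *If $q=1$, the minimax penalty is uniformly exact for every regular system.*

b) *Let $q\geqslant2$, let $U$ be compact, and let $H$ be nonconstant on some connected subset of $U$. Then there is an objective for which* (IVMCP) *is solvable and every bounded penalty parameter loses some $LU$-optimal solution.*

c) *Let $q\geqslant2$, let $U$ be compact and connected, and let the system be regular. Then the penalty is exact for every objective if and only if $H$ is constant on $U$.*

**Proof.** For $q=1$, inequality (1) follows by integrating a measurable nearest point of $K$ to $x'$. In (b), the compact set $K$ has a nontrivial connected subset, so it has no error bound by Corollary 1. All three statements now follow from Theorem 1. $\square$

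## 5. Illustrative examples

The first example gives an explicit objective for the dynamics of [3, Example 1]. In contrast to that example, we do not restrict the states to affine functions.

**Example 1.** Let $\Omega=(0,2)^2$, and consider

$$
\frac{\partial x}{\partial t^1}=\frac{\partial x}{\partial t^2}=-2\arctan u,\qquad |u|-1\leqslant0 .
$$

Put $s=t^1+t^2-2$ and $r=t^1-t^2$, and take the objective $[h,h+1]$ with

$$
h(t,u)=\tfrac12\left(\ln(1+u^2)+u\operatorname{sgn}(sr)\right).
$$

Feasible pairs depend on $s$ alone, so the second term has integral zero by symmetry. Thus $(x,u)=(0,0)$ is $LU$-optimal.

Take a nonzero $\chi\in C_c^\infty((0,1);[0,1])$ and $0<\varepsilon<1$. For $|s|<\varepsilon$, put

$$
x=-\chi(r)(\varepsilon-|s|),\qquad u=-\tan(\chi(r)/2)\operatorname{sgn}s,
$$

and let $x=u=0$ elsewhere. Since $\ln(1+u^2)<|u|$ for $u\ne0$, the integral of $h$ is $-b\varepsilon$ with a constant $b>0$. The residual is $|\chi'(r)|(\varepsilon-|s|)^+$, so $\Pi(x,u)=O(\varepsilon^2)$.

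Hence $(0,0)$ is not $LU$-optimal in $(\mathrm{IVMCP}_\infty(c))$ for any bounded $c$. The competitors are piecewise smooth and vanish near $\partial\Omega$, so prescribing zero corner values does not restore exactness.

The second example shows that both summands in Theorem 2 occur.

**Example 2.** Let $\Sigma\subset L_{V^\perp}$ be a finite set which satisfies the $L^2$ rigidity estimate

$$
\min_{M\in\Sigma}\int_\Omega|\nabla x-M|^2\leqslant C\int_\Omega d_\Sigma^2(\nabla x).
$$

Two matrices whose difference has rank at least two form such a set (see [4, 5]). We show that $K=L_V+\Sigma$ has the error bound.

It suffices to correct the $V^\perp$-component of the state. Denote this component by $x$, and put $\varepsilon=\int d_\Sigma(\nabla x)$. Fix $R>2\max_{M\in\Sigma}|M|$. Lipschitz truncation [15, Proposition A.1] gives a map $\widetilde x$ with

$$
\|\nabla\widetilde x\|_\infty\leqslant c_1R,\qquad
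\int|\nabla x-\nabla\widetilde x|\leqslant c_1\int_{\{|\nabla x|>R\}}|\nabla x|\leqslant2c_1\varepsilon .
$$

Thus $\int d_\Sigma^2(\nabla\widetilde x)=O(\varepsilon)$, and $\int|\nabla\widetilde x-M|^2=O(\varepsilon)$ for some $M\in\Sigma$. Since $\Sigma$ is finite, $|Y-M|\leqslant d_\Sigma(Y)+c_2|Y-M|^2$ for all $Y$. Therefore $\int|\nabla x-M|=O(\varepsilon)$.

By Theorem 1, the penalty is uniformly exact for every regular system with this velocity set.

## 6. Conclusions

For systems $\nabla x=H(u)$ with Lipschitz data and free boundary values, we have studied exactness of the minimax penalty as a property of the dynamics. With one time variable, every regular system has a uniformly exact penalty. With two or more, uniform exactness forces the quasiconvex hull of the velocity set to be a totally disconnected family of parallel planes $M+V\otimes\mathbb R^q$. If, in addition, the control set is compact and connected and the control acts on the state, some solvable problem has no exact bounded penalty parameter. For these systems, assumptions involving the objective, such as the multiplier and invexity hypotheses of [3], cannot be replaced by assumptions on the constraints alone.

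Theorem 2 is a necessary condition, and it becomes a characterization for the connected sets in Corollary 1(a) and (b). It gives no restriction when $K^{qc}=\mathbb M$, and it does not decide which totally disconnected sets have the error bound. In particular, we do not know whether an uncountable compact set can have it when $q\geqslant2$.
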